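# A Short Proof for Continuous-Time Mean–Variance Portfolio Selection with Bankruptcy Prohibition

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of the solution, due to Bielecki, Jin, Pliska, and Zhou, of the mean–variance problem with nonnegative wealth. The market is their complete Brownian one, with bounded random coefficients and uniformly nondegenerate volatility. Suppose the ratio of the initial wealth to the target mean lies strictly between the essential bounds of the terminal deflator. Centering the deflator at this ratio reduces the two equations for the Lagrange multipliers to one strictly monotone scalar equation. This yields existence and uniqueness of the multipliers, and two values of the scalar function determine their signs. One inequality then identifies the variance minimizing portfolios and the efficient ones. The remaining values of the ratio are settled directly. They supply an endpoint that must be added to the efficient frontier when the terminal deflator has an atom at its essential infimum.

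**KEY WORDS:** Mean–variance portfolio selection, bankruptcy prohibition, Lagrange multiplier, efficient frontier, continuous time

## 1 INTRODUCTION

In the model of Markowitz (1952), an investor prescribes the mean of the terminal wealth and makes its variance as small as possible. Li and Ng (2000) solved a multiperiod version of this problem, and Zhou and Li (2000) a continuous-time version. Their optimal policies can drive the wealth below zero. Korn and Trautmann (1995) imposed nonnegativity in the Black–Scholes market. Bielecki, Jin, Pliska, and Zhou (2005), hereafter BJPZ, then solved the problem for complete markets with random coefficients.

The main result of BJPZ is contained in their Theorems 5.1, 6.1, and 6.3.¹ Let $x_0>0$ be the initial wealth, $z>0$ the target mean, and $Z$ the terminal value of the deflator. If $x_0/z$ lies strictly between the essential bounds of $Z$, then the optimal portfolio replicates $(\lambda-\mu Z)^+$. The multipliers $\lambda$ and $\mu$ form the unique solution of two nonlinear equations. Their signs, the minimum variance, and the efficient frontier are all determined.

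The difficulty lies in the two equations. BJPZ distinguish the signs of $\mu$, introduce two ratios of truncated moments, establish the monotonicity and the ranges of these ratios in three lemmas, and finish with four cases. Can this analysis be avoided?

It can, if the equations are written in terms of $Y=Z-x_0/z$. The budget constraint then becomes homogeneous, and the constant term of $\lambda-\mu Z$, viewed as an affine function of $Y$, is necessarily positive. Dividing by that term leaves the single equation

$$E[Y(1-sY)^+]=0,\qquad s\in\mathbb R .$$

Its left side decreases with a slope bounded away from zero, so it has exactly one root. The signs of the multipliers are found by evaluating it at $s=0$ and $s=-z/x_0$. No separation theorem, compactness argument, or prior feasibility study is needed.

In Section 2 we formulate the problem and recall the standard reduction to terminal wealths, which rests on the only result we quote, the solvability of linear backward equations. In Section 3 we solve the equations for the multipliers. In Section 4 we obtain the optimal portfolios and the efficient frontier, including an endpoint omitted from Theorem 6.3 of BJPZ. Section 5 contains concluding remarks.

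Several earlier works are close to ours. The static problem is a minimum norm problem with positivity and moment constraints, of the kind treated by duality in Micchelli, Smith, Swetits, and Ward (1985) and Borwein and Lewis (1992). On that route one minimizes $\frac12E[((\lambda-\mu Z)^+)^2]-\lambda z+\mu x_0$ over the plane. Attainment requires a coercivity argument or a duality theorem, and the uniqueness and signs of the multipliers remain to be proved. Xia (2005) related the portfolio problem to quadratic partial hedging. Li and Xu (2015) reduced a version with cone constraints and deterministic coefficients to that of BJPZ.

The closest ideas come from the theory of nonnegative discount factors. Hansen and Jagannathan (1991) found those of least variance as truncated payoffs; see also Černý (2020b). Our scalar equation is the first-order condition for truncated quadratic utility. Černý (2020a, Proposition 4.1) proved that it has a unique positive root when $Y$ has positive mean and a nonzero negative part, using the same derivative as we do. It also occurs for long-only minimum variance portfolios in Kercheval and Sowunmi (2026). Thus Lemma 3.1 below, which we prove in full, is not new in substance, and Lemma 4.1 rests on the usual inequality for projection onto a cone. What this paper contributes is the reduction of the BJPZ system to that equation, the resulting determination of the signs, and the short complete proof that follows.

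¹ Statement numbers refer to the preprint version of BJPZ.

## 2 PROBLEM FORMULATION

Fix $T>0$ and an $m$-dimensional Brownian motion $W$ with its augmented filtration $\{\mathcal F_t\}$. Write $L^2$ for the square-integrable $\mathcal F_T$-measurable random variables, and $L^2_{\mathcal F}$ for the progressively measurable processes $f$ with $E\int_0^T|f(t)|^2dt<\infty$. Random variables are identified up to $P$-null sets, and portfolios up to $dt\otimes dP$-null sets. A prime denotes transposition, and $\alpha^\pm=\max\{\pm\alpha,0\}$.

The market has a bank account and $m$ stocks. The interest rate $r(t)$, the row vector $B(t)$ of excess appreciation rates, and the $m\times m$ volatility matrix $\sigma(t)$ are progressively measurable and uniformly bounded. We assume $\sigma(t)\sigma(t)'\ge\delta I_m$ for some $\delta>0$. A portfolio $\pi\in L^2_{\mathcal F}$ lists the amounts held in the stocks, and its wealth solves

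$$dx(t)=[r(t)x(t)+B(t)\pi(t)]\,dt+\pi(t)'\sigma(t)\,dW(t),\qquad x(0)=x_0>0. \tag{2.1}$$

We call $\pi$ *solvent* if $x(t)\ge0$ a.s. for every $t\in[0,T]$.

DEFINITION 2.1. For $z>0$, a *variance minimizing portfolio* is a solution of the problem

$$\text{minimize } \operatorname{Var}x(T)\quad\text{over solvent portfolios with } Ex(T)=z. \tag{2.2}$$

The optimal value is denoted by $V(z)$.

The risk premium $\theta(t):=B(t)(\sigma(t)')^{-1}$ is bounded. Define the deflator and its terminal value by

$$\rho(t):=\exp\Big\{-\int_0^t\big[r(u)+\tfrac12|\theta(u)|^2\big]du-\int_0^t\theta(u)\,dW(u)\Big\},\qquad Z:=\rho(T).$$

Then $Z>0$ and $Z\in L^2$.

We use the following result from El Karoui, Peng, and Quenez (1997, Theorem 2.1 and Proposition 2.2). For each $X\in L^2$, the linear backward equation

$$dx(t)=[r(t)x(t)+\theta(t)q(t)]\,dt+q(t)'\,dW(t),\qquad x(T)=X, \tag{2.3}$$

has a unique solution $(x,q)$ with both components in $L^2_{\mathcal F}$, and

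$$x(t)=\rho(t)^{-1}E[ZX\mid\mathcal F_t]. \tag{2.4}$$

As in BJPZ, who follow the approach of Pliska (1986), this makes the problem static.

PROPOSITION 2.1. *The map $\pi\mapsto x(T)$ is a bijection from the solvent portfolios onto*

$$\mathcal C:=\{X\in L^2:\ X\ge0,\ E[ZX]=x_0\}.$$

*Its inverse sends $X$ to the replicating portfolio $\pi=(\sigma')^{-1}q$, where $(x,q)$ solves (2.3).*

*Proof.* Since $\sigma$ and $\sigma^{-1}$ are bounded, $q=\sigma'\pi$ is a bijective change of variable in $L^2_{\mathcal F}$. It turns the dynamics (2.1) into those of (2.3). The wealth of a solvent portfolio has $E\sup_t x(t)^2<\infty$, so (2.4) at $t=0$ gives $x(T)\in\mathcal C$. Conversely, for $X\in\mathcal C$, (2.4) shows that the unique solution of (2.3) is nonnegative and starts at $x_0$. □

It therefore suffices to work with $\mathcal C$. Set

$$a:=\operatorname{ess\,inf}Z,\qquad b:=\operatorname{ess\,sup}Z,\qquad z_0:=x_0/EZ,$$

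with the conventions $x_0/0=\infty$ and $x_0/\infty=0$. The constant $z_0$ belongs to $\mathcal C$. Unless $Z$ is constant,

$$a<EZ<\frac{E[Z^2]}{EZ}<b. \tag{2.5}$$

REMARK 2.1. BJPZ define $a$ and $b$ as the infimum and supremum of $E[ZX]/EX$ over nonzero $X\ge0$ in $L^2$. The definitions agree: this ratio lies in $[a,b]$, and it approaches the endpoints along indicators of the events $\{Z<\eta\}$ and $\{Z>\eta\}$. If $\theta$ is deterministic with $\int_0^T|\theta(t)|^2dt>0$, then $\ln Z$ is a nondegenerate normal variable plus a bounded one, so $a=0$ and $b=\infty$. □

## 3 EXISTENCE AND UNIQUENESS OF LAGRANGE MULTIPLIERS

The payoff $(\lambda-\mu Z)^+$ belongs to $\mathcal C$ and has mean $z$ exactly when

$$E[(\lambda-\mu Z)^+]=z,\qquad E[Z(\lambda-\mu Z)^+]=x_0. \tag{3.1}$$

One lemma suffices to solve this system.

LEMMA 3.1. *Let $Y\in L^2$ satisfy $P(Y>0)>0$ and $P(Y<0)>0$. Then $g(s):=E[Y(1-sY)^+]$ is a strictly decreasing bijection from $\mathbb R$ onto $\mathbb R$.*

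*Proof.* For real $y$ and $s$ we have $y(1-sy)^+=y-\int_0^s y^2\mathbf 1_{uy<1}\,du$. By Fubini's theorem,

$$g(s)=EY-\int_0^sE[Y^2\mathbf 1_{uY<1}]\,du .$$

The event $\{uY<1\}$ contains $\{Y<0\}$ if $u\ge0$, and it contains $\{Y>0\}$ if $u\le0$. Hence the integrand lies between the positive constants $\min\{E[(Y^-)^2],E[(Y^+)^2]\}$ and $E[Y^2]$. So $g$ is continuous, strictly decreasing, and unbounded in both directions. □

THEOREM 3.1. *Let $z>0$ and $a<x_0/z<b$. Then (3.1) has a unique solution $(\lambda,\mu)\in\mathbb R^2$, and*

$$\operatorname{sgn}\mu=\operatorname{sgn}\Big(EZ-\frac{x_0}z\Big),\qquad \operatorname{sgn}\lambda=\operatorname{sgn}\Big(\frac{E[Z^2]}{EZ}-\frac{x_0}z\Big), \tag{3.2}$$

*where $\operatorname{sgn}0=0$. In particular:*

1. *$\lambda=z$ and $\mu=0$ if $x_0/z=EZ$;*
2. *$\lambda>0$ and $\mu>0$ if $a<x_0/z<EZ$;*
3. *$\lambda\le0$ and $\mu<0$ if $E[Z^2]/EZ\le x_0/z<b$;*
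4. *$\lambda>0$ and $\mu<0$ if $EZ<x_0/z<E[Z^2]/EZ$.*

*Proof.* Put $c:=x_0/z$ and $Y:=Z-c$. Since $a<c<b$, Lemma 3.1 applies to $Y$. Let $s^*$ be the zero of $g$.

With $k:=\lambda-c\mu$ we have $X:=(\lambda-\mu Z)^+=(k-\mu Y)^+$, and (3.1) is equivalent to

$$EX=z,\qquad E[YX]=0.$$

Every solution has $k>0$, because

$$kz=E[(k-\mu Y)X]=E[X^2]>0. \tag{3.3}$$

We may therefore write $\mu=ks$ and $X=k(1-sY)^+$ with $k>0$. The system becomes

$$g(s)=0,\qquad k\,E[(1-sY)^+]=z .$$

The first equation says $s=s^*$. The second then has exactly one solution $k$, which is positive, since $E[(1-s^*Y)^+]\ge P(s^*Y\le0)>0$. This proves existence and uniqueness.

For the signs, note that $\mu=k(s^*-0)$ and $\lambda=kc\,(s^*+1/c)$. Since $s^*-s$ has the sign of $g(s)$, the multipliers $\mu$ and $\lambda$ have the signs of

$$g(0)=EZ-c\qquad\text{and}\qquad g(-1/c)=E\Big[(Z-c)\frac Zc\Big]=\frac{E[Z^2]-c\,EZ}{c},$$

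respectively. This is (3.2). The four statements follow from (3.2) and (2.5), with $\lambda=z$ in the first coming from (3.1). □

## 4 EFFICIENT PORTFOLIOS AND EFFICIENT FRONTIER

For $a<x_0/z<b$, let $(\lambda,\mu)=(\lambda(z),\mu(z))$ be given by Theorem 3.1, and set

$$X_z:=(\lambda-\mu Z)^+\in\mathcal C.$$

The next lemma compares $X_z$ with every other terminal wealth, whatever its mean.

LEMMA 4.1. *Let $a<x_0/z<b$. For every $X\in\mathcal C$ other than $X_z$,*

$$\operatorname{Var}X>\operatorname{Var}X_z+2(\lambda-z)(EX-z). \tag{4.1}$$

*Moreover, $\lambda\ge z$ if $z\ge z_0$, and $\lambda\le z$ if $z\le z_0$.*

*Proof.* The difference $D:=X-X_z$ is nonzero and satisfies $E[ZD]=0$. It is therefore not constant, and $\operatorname{Var}D>0$.

We also have $X_zD\ge(\lambda-\mu Z)D$. Indeed, equality holds where $X_z>0$, and elsewhere $D\ge0\ge\lambda-\mu Z$. Taking expectations gives $\operatorname{Cov}(X_z,D)\ge(\lambda-z)ED$. Now (4.1) follows from

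$$\operatorname{Var}X=\operatorname{Var}X_z+2\operatorname{Cov}(X_z,D)+\operatorname{Var}D.$$

If $z\ge z_0$, then $\mu\ge0$ and $\lambda>0$, so $X_z\le\lambda$. If $z\le z_0$, then $\mu\le0$, so $X_z\ge\lambda$. Taking expectations proves the last assertion. □

THEOREM 4.1. *Let $a<x_0/z<b$. Problem (2.2) has a unique solution, namely $\pi^*=(\sigma')^{-1}q^*$, where $(x^*,q^*)$ solves (2.3) with terminal value $(\lambda-\mu Z)^+$. Its variance is*

$$V(z)=\lambda(z)z-\mu(z)x_0-z^2. \tag{4.2}$$

*The function $V$ is strictly decreasing on $(x_0/b,z_0]$ and strictly increasing on $[z_0,x_0/a)$.*

*Proof.* For the first assertion, take $EX=z$ in (4.1) and apply Proposition 2.1. By (3.3), $E[X_z^2]=kz=\lambda z-\mu x_0$, which gives (4.2). For the monotonicity, take $X=X_w$ in (4.1), with $w<z\le z_0$ or $z_0\le z<w$. In both cases $(\lambda-z)(w-z)\ge0$, so $V(w)>V(z)$. □

The other values of $z$ need no multipliers.

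PROPOSITION 4.1. *Let $z>0$ with $c:=x_0/z\notin(a,b)$, and put $p:=P(Z=c)$. Problem (2.2) is feasible if and only if $p>0$. In that case its unique solution replicates $X_z:=(z/p)\mathbf 1_{Z=c}$, and $V(z)=z^2(1-p)/p$.*

*Proof.* Suppose $X\in\mathcal C$ has mean $z$. Then $E[(Z-c)X]=0$, while $Z-c$ does not change sign. So $X$ vanishes outside $\{Z=c\}$, which forces $p>0$.

If $p>0$, then $X_z$ belongs to $\mathcal C$ and has mean $z$. Any $X$ as above satisfies $E[X_zX]=z^2/p=E[X_z^2]$. Hence $E[X^2]=E[X_z^2]+E[(X-X_z)^2]$, and the claims follow. □

DEFINITION 4.1. One solvent portfolio *dominates* another if its terminal wealth has no smaller mean and no larger variance, with at least one comparison strict. An undominated solvent portfolio is *efficient*. The pairs $(\operatorname{Var}x(T),Ex(T))$ of the efficient portfolios form the *efficient frontier*.

THEOREM 4.2. *Let*

$$I:=\begin{cases}[z_0,\ x_0/a)&\text{if }P(Z=a)=0,\\[2pt] [z_0,\ x_0/a]&\text{if }P(Z=a)>0.\end{cases}$$

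*The efficient portfolios are exactly the variance minimizing portfolios with $z\in I$, and the efficient frontier is $\{(V(z),z):z\in I\}$. Here $V(z)$ is given by (4.2) for $z<x_0/a$, and by Proposition 4.1 for $z=x_0/a$.*

*Proof.* Every $X\in\mathcal C$ satisfies $a\,EX\le x_0$, so no mean exceeds $x_0/a$.

An efficient portfolio minimizes the variance for its own mean $z$. We must have $z\ge z_0$, since otherwise the constant payoff $z_0$ would dominate it. By Proposition 4.1, $z=x_0/a$ is possible only if $P(Z=a)>0$. Thus $z\in I$.

Conversely, let $z_0\le z<x_0/a$. Then $a<x_0/z\le EZ$, so $Z$ is not constant and $x_0/z<b$ by (2.5). By Lemma 4.1, every $X\in\mathcal C$ with $X\ne X_z$ and $EX\ge z$ has strictly larger variance than $X_z$. So $X_z$ is undominated.

Finally, if $z=x_0/a\in I$, no larger mean is available, and $X_z$ is undominated by Proposition 4.1. □

REMARK 4.1. For $z_0\le z<x_0/a$ we have $\lambda>0$ and $\mu\ge0$. The efficient portfolio thus replicates a European put with strike $\lambda$ on a claim paying $\mu Z$, as BJPZ observed. At $z=z_0$ its terminal wealth is the constant $z_0$. □

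Theorem 6.3 of BJPZ gives the range of efficient means as $[z_0,x_0/a)$ in all cases. This agrees with Theorem 4.2 when $P(Z=a)=0$, and in particular whenever $a=0$. Otherwise the endpoint must be included. The market of their Example 3.1 shows that this case occurs.

EXAMPLE 4.1. Let $m=1$ and $\tau:=T\wedge\inf\{t:|W(t)|=1\}$. Take $\sigma=1$, $B(t)=\mathbf 1_{t\le\tau}$, and $r(t)=-\frac12\mathbf 1_{t\le\tau}$. Then $Z=e^{-W(\tau)}$, $a=e^{-1}$, and $p:=P(Z=a)=P(W(\tau)=1)>0$. The payoff $(ex_0/p)\mathbf 1_{W(\tau)=1}$ is efficient, and its mean is exactly $x_0/a$. □

## 5 CONCLUDING REMARKS

Theorems 3.1, 4.1, and 4.2 recover Theorems 5.1, 6.1, and 6.3 of BJPZ under the original assumptions, with the endpoint of the frontier corrected. After Proposition 2.1, the proofs use only that $Z$ is positive and square integrable. Its distribution may have atoms or gaps, and it may be unbounded. The arguments therefore apply to any market in which the solvent terminal wealths form a set of the type $\mathcal C$.

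The reduction to one equation works because the constraint $X\ge0$ is preserved by positive scaling. We have not treated the variant with a random benchmark floor, where this property is lost. Nor have we repeated the Black–Scholes computations by which BJPZ specialize the general solution to deterministic coefficients.
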